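# The Optimum Is Its Own Negative Control: Optimal Treatment Selection from a Single Proxy

Claude

*Autonomous unpublished manuscript*

## Abstract

Proximal methods select a continuous treatment under hidden confounding by combining two proxies. Decision-aware versions concentrate the bridge loss near the optimal dose in order to reduce regret. We show that the neighborhood of an optimum can also supply identification.

Suppose the confounder has $k$ types, and each type has an interior dose at which its outcome distribution is stationary, as happens at a stochastically optimal dose. We observe one complete proxy, with unknown error mechanism and no direct link to dose or outcome. We prove that the entire response surface is then identified under an observable separation condition. For an outcome with $r$ levels and $k\ge2$ types with distinct stationary doses, separation is generic if $r\ge k+2$. If $r\le k+1$, identification fails on an open set of models.

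With $k$ known, and under Hölder smoothness, quantitative separation and a quadratic margin, a policy-targeted bridge estimator attains the minimax regret rate. This rate cannot be improved even in a randomized trial with the confounder observed. Estimating the surface, in contrast, is polynomially harder than with the confounder observed.

Finally, if all types share a stochastically optimal dose and the outcome is rich enough, either complete proxy alone identifies that dose. This holds for a confounder of any dimension, even when the value of the dose is not identified.

## 1 Introduction

Doses recorded in observational data often depend on unmeasured factors, such as frailty, that also affect the outcome. Proximal causal inference handles this with an outcome proxy $W$ and a treatment proxy $Z$ [1, 2]. Each must be informative about the confounder and satisfy its own exclusion restriction. Many studies have at most one credible proxy, and one proxy with an unknown error mechanism is in general not enough.

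Garriga et al. [3] observed that dose selection needs accuracy mainly near the optimum, and they weighted the proximal bridge loss accordingly. Their weights preserve the population target, so identification still rests on both proxies. They name these identification assumptions as the main limitation of their method. We ask whether attention to the optimum can weaken the assumptions themselves.

A treatment proxy is a variable that shifts the composition of the confounder without affecting the outcome. Near the optimal dose of a latent type, the dose itself has both properties to first order. The difficulty is that different types peak at different doses, and neither the types nor their peaks are observed. We therefore search for signed functions of $W$ under which the weighted outcome distribution is stationary at some dose. Generically, the only such functions are those that isolate a single type. Together they invert the unknown proxy mechanism.

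Our contributions are: **(1)** we identify the response surface from one proxy when there are finitely many separated types, each with a stationary dose (Theorem 1); **(2)** we find the exact number of outcome levels at which this identification becomes generic, and show that stationarity cannot be waived for even one type (Theorem 2); **(3)** we identify a shared optimum from either proxy, for an arbitrary confounder and a sufficiently rich outcome (Theorem 3); **(4)** under stability and smoothness conditions, we give a regret bound with no additive remainder and matching minimax rates (Theorems 4 and 5). In rate, relying on one proxy costs nothing for the decision, although it is costly for estimation.

## 2 Related Work

**Decision-oriented and proximal learning.** Weighting a loss toward the estimated optimum is due to Zou et al. [4] without hidden confounding, and to Garriga et al. [3] in the proximal setting. Proximal treatment rules [5] and inference on proximal dose-response curves and their slopes [6] use two proxies. The idea that an optimal rule can be identified more easily than an effect appears for instrumental variables in [7]. Peak estimation in an unconfounded regression is classical [8].

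**Single proxies.** Point identification from one proxy is known when its error mechanism is given [9, 10], when the outcome is a deterministic function of treatment and confounder [11], and when the proxy measures a potential outcome [12]. Miao et al. [1] use variation in the treatment to test a null effect when the effect is not identified. Our bridge equation can be read as a local version of that null, holding for one type at one unknown dose.

**Mixtures and local restrictions.** Three conditionally independent views identify a latent class model [13]. With two views, a remixing ambiguity remains [14]. Our matrix pencil is related to the eigendecompositions of [9, 15], which use an additional excluded variable. Mixtures can also be identified from additive independent errors [16]. Other work obtains identification from local features of a model, such as local irrelevance of an instrument [17] or bunching [18].

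**Research gap.** To our knowledge, interior optima have not been used to replace a proxy. The results below allow a stochastic outcome, an unknown proxy mechanism and effect modification by the confounder.

## 3 Background and Problem Setting

### 3.1 The single-proxy model

We observe $n$ independent copies of $(Y,A,W,X)$, with outcome $Y\in[0,1]$ and dose $A\in[0,1]$. The values of the hidden confounder $U$ are called types. Fix bounded outcome features $\psi(y)\in\mathbb R^r$ with $\psi_1=1$ and $\psi_2(y)=y$. Write
$$f_u(a,x)=\mathbb E\{\psi(Y(a))\mid U=u,X=x\},$$
and let $\mu_u$ be its second coordinate. A dot denotes differentiation in the dose.

**Assumption 1 (Latent exchangeability and positivity).** $Y=Y(A)$, and the process $Y(\cdot)$ is independent of $A$ given $(U,X)$. The density $p(a\mid u,x)$ is positive. Both it and $f_u$ are continuously differentiable in $a$.

**Assumption 2 (One complete proxy).** $W\perp(A,Y)\mid U,X$. Conditionally on $X=x$, if $g$ is bounded and $\mathbb E\{g(U)\mid W\}=0$, then $g(U)=0$ almost surely.

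**Assumption 3 (Stationary doses).** For every $(u,x)$ there is $a_u(x)\in(0,1)$ with $\dot f_u(a_u(x),x)=0$.

Unlike [3], we have no $Z$, and we exclude a direct effect of $W$ on $Y$. Assumption 3 holds in two common situations:

- The coordinates of $\psi$ are monotone, and within type $u$ the outcome $Y(a_u)$ stochastically dominates $Y(a)$ for nearby $a$. Each coordinate of $f_u$ then has a local extremum at $a_u$.
- Within each type, the outcome law depends smoothly on the dose through a scalar index with an interior peak. The family of laws may be unknown and type-specific.

A peak of the mean alone does not imply the assumption.

### 3.2 Type curves, response surfaces and regret

Let $m_0(a,x)=\mathbb E\{Y(a)\mid X=x\}$, with maximizer $a^\star(x)$. The regret of a policy $\pi$ is
$$\mathrm{Reg}(\pi)=\mathbb E\{m_0(a^\star(X),X)-m_0(\pi(X),X)\}.$$
Until Section 5 we condition on $X=x$ and suppress it.

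When there are $k$ types, define the *type curves*
$$P_u(a)=\Pr(U=u)\,p(a\mid u)\,f_u(a)\in\mathbb R^r .$$
Let $P=(P_1,\dots,P_k)$, with entries $P_{ju}$. Then
$$m_0(a)=\Gamma(P)(a):=\sum_u\frac{\int P_{1u}}{\sum_{u'}\int P_{1u'}}\;\frac{P_{2u}(a)}{P_{1u}(a)} .\tag{1}$$
We have $\dot f_u(a)=0$ if and only if $\dot P_u(a)=sP_u(a)$ for some scalar $s$. The first coordinate then forces $s=\partial_a\log p(a\mid u)$. Write $s_u$ for this value at $a=a_u$.

### 3.3 Why is one proxy ordinarily not enough?

Suppose $Y$ has $r$ levels, $\psi$ is a basis of functions on them, and $W$ has finitely many levels, with all joint densities positive. Let $g_u$ be the law of $W$ in type $u$. The observed law is determined by $\sum_uP_u\otimes g_u$.

For $c=(1,c_2,\dots,c_k)$ with $c_2,\dots,c_k$ small, set
$$P^c_1=\sum_uc_uP_u,\quad g_1^c=g_1,\qquad P_u^c=(1-c_u)P_u,\quad g_u^c=\frac{g_u-c_ug_1}{1-c_u}\quad(u\ge2).\tag{2}$$
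This model satisfies Assumptions 1 and 2 and has the same observed law. For $c=(1,\theta,0,\dots,0)$, differentiating (1) gives
$$\Gamma(P^c)=m_0+\theta D+O(\theta^2),\qquad D(a)=\Pr(U=2)\{\mu_2(a)-\mu_1(a)\}\Big\{\frac{p(a\mid 2)}{p(a\mid 1)}-1\Big\}.\tag{3}$$
So the surface is not identified when the two types are confounded, in the sense that $D\not\equiv0$. Assumption 3 helps because the blend $P_1^c$ typically has no stationary dose.

## 4 Policy-Targeted Identification

The proofs for this section are in Appendix A.

### 4.1 A bridge equation that holds only at the optimum

With $k$ types, completeness provides bounded features $\phi(W)\in\mathbb R^k$, with $\phi_1=1$, such that the matrix $G$ with rows $\mathbb E\{\phi(W)^\top\mid U=u\}$ is invertible. The observed cross-moment matrix factors as
$$M(a):=p(a)\,\mathbb E\{\psi(Y)\phi(W)^\top\mid A=a\}=P(a)G .$$
Let $Q=G^{-1}$ have columns $q_u$. The *type bridge* $b_u=q_u^\top\phi$ satisfies $\mathbb E\{b_u(W)\mid U\}=\mathbf 1\{U=u\}$. Hence, as $a\to a_u$,
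$$\mathbb E\big[b_u(W)\{\psi(Y)-f_u(a_u)\}\mid A=a\big]=\Pr(U=u\mid A=a)\{f_u(a)-f_u(a_u)\}=o(|a-a_u|).$$
This is a conditional moment restriction in which the dose plays the role of the treatment proxy. It is valid only at $a_u$, so localizing the loss is now necessary for identification. Equivalently, $(q,s,t)=(q_u,s_u,a_u)$ solves
$$\{\dot M(t)-sM(t)\}\,q=0.\tag{4}$$

Put $\Phi(c,s,a)=\{\dot P(a)-sP(a)\}c$. Call the model **separated** if $\Phi(c,s,a)=0$ implies that $c$ has at most one nonzero coordinate. Under Assumptions 1–3, this says that the solutions $q$ of (4) lie on exactly $k$ lines, which is a property of the observed law.

**Theorem 1 (Identification from one proxy).** *Let Assumptions 1–3 hold in a separated model with finitely many types.*

*(i) The vectors $q$ that solve (4) for some $(s,t)$ are exactly the multiples of $q_1,\dots,q_k$. Their scales are fixed by $\sum_uq_u=e_1$, and $m_0=\Gamma(MQ)$.*

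*(ii) Every model that satisfies Assumptions 1–3 and has the same observed law has the same response surface. The competing model may have any latent space, finite or infinite.*

In particular, an outcome bridge in the usual sense is recovered as $h_0(a,w)=\sum_u\mu_u(a)b_u(w)$.

**Example.** Let $NY(a)$ be binomial with parameters $N\ge2k-1$ and $\vartheta_u(a)$ in type $u$, and let $\psi$ be a basis. Suppose the curves $\vartheta_u$ do not cross and no two share a critical point. By Hermite interpolation, the $k$ binomial laws and their $k$ derivatives in $\vartheta$ are linearly independent. So $\Phi(c,s,a)=0$ forces $\dot\vartheta_u(a)=0$ whenever $c_u\ne0$. The model is therefore separated for every assignment mechanism. The analyst does not need to know that the outcome is binomial.

### 4.2 How much outcome information is needed?

Fix $k,r\ge2$. Let $\mathcal M$ consist of the covariate-free models satisfying Assumptions 1–3 in which $U$ and $W$ have $k$ levels, $Y$ has $r$ levels, and $\psi$ is a basis. We require positive joint densities, $C^2$ type curves and distinct $a_1,\dots,a_k$. Give $\mathcal M$ the $C^2$ topology on the curves and the Euclidean topology on the proxy mechanism.

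**Theorem 2 (Sharp threshold).**

*(i) If $r\ge k+2$, separated models are dense in $\mathcal M$. More precisely, starting from any model in $\mathcal M$, the renormalized curves*
$$P_u^\nu(a)=P_u(a)+(a-a_u)^2\nu_{u0}+(a-a_u)^3\nu_{u1}\tag{5}$$
*are separated for Lebesgue-almost every small $\nu\in\mathbb R^{2kr}$.*

*(ii) If $r\le k+1$, then Assumptions 1–3 fail to identify the optimal dose on a nonempty open subset of $\mathcal M$.*

*(iii) If Assumption 3 is waived for type 1, the surface is unidentified at every model of $\mathcal M$ with $D\not\equiv0$.*

Adding outcome features preserves separation. For a continuous outcome it is therefore enough that some binning is separated.

### 4.3 A shared optimum and an arbitrary confounder

When the confounder does not move the optimum, the types need not be finite and either proxy can be used. Let $V$ be a single proxy with $Y\perp V\mid A,U$. This covers $W$, and it also covers a treatment proxy that affects the dose.

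For $\xi$ of bounded variation, put $f_u^\xi(a)=\mathbb E\{\xi(Y(a))\mid U=u\}$. Let $\mathcal C$ be the class of models that satisfy consistency, latent exchangeability and the following conditions.

- *Regularity.* The density $p(a\mid u,v)$ is positive. It and each $f^\xi_u(a)$ are $C^1$ in $a$, with values and derivatives bounded uniformly in all arguments.
- *Completeness.* For every $a$ and bounded $g$, $\mathbb E\{g(U)p(a\mid U,V)\mid V\}=0$ implies $g(U)=0$ almost surely.
- *Shared optimum.* For some $a^\star\in(0,1)$, $Y(a^\star)$ stochastically dominates every $Y(a)$ within every type.

**Theorem 3 (The decision is identified when its value is not).** *Take a model in $\mathcal C$. Suppose that for each $a\in(0,1)\setminus\{a^\star\}$ there is $\xi$ with $f_U^\xi(a)=0$ almost surely and $\Pr\{\dot f_U^\xi(a)\ne0\}>0$. Then every model in $\mathcal C$ with the same law of $(Y,A,V)$ has the same $a^\star$. There are models satisfying these hypotheses for which $m_0(a^\star)$ is not identified in $\mathcal C$.*

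The extra hypothesis says that, away from the optimum, the dose moves the outcome law in a direction that no reweighting of types can imitate.

## 5 Algorithms

We return to $k$ types, with $k$ and $\phi$ known, and restore the covariates $X\in[0,1]^d$. From now on $P_u(a,x)$ and $M(a,x)$ use the joint density of $(A,X)$. This multiplies the conditional curves by $p(x)$ and changes neither (1) nor (4). The following quantitative condition takes the place of the weighted ill-posedness condition of [3].

**Assumption 4 (Stability).** There are known constants $L,\kappa>0$ such that, for every $x$:

(a) $\|P(\cdot,x)\|_{C^2}\le L$, $P_{1u}\ge\kappa$, $|s_u|\le L$, $\|G\|\le L$ and $\|G^{-1}\|\le1/\kappa$.

(b) For $|c|=1$, $|s|\le L$ and $a\in[0,1]$,
$$|\Phi(c,s,a)|\ge\kappa\min_u\{|c-c_ue_u|+|a-a_u|\}.$$

(c) $m_0(a^\star,x)-m_0(a,x)\ge\kappa(a-a^\star)^2$ for all $a$.

The procedure works at each $x$, starting from a twice continuously differentiable estimate $\widehat M$ of $M(\cdot,x)$.

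**Policy-targeted bridge fitting.** Choose $k$ bridges and their pseudo-optimal doses jointly, by minimizing
$$\max_{j\le k}\big|\{\partial_a\widehat M(t_j)-s_j\widehat M(t_j)\}q_j\big|\tag{6}$$
over $t_j\in[0,1]$, $|s_j|\le L$ and unit vectors $q_j$ with $\sigma_{\min}(q_1,\dots,q_k)\ge\kappa/L$. The last constraint prevents two bridges from selecting the same type.

**Projection to a response surface.** Let $\bar Q$ be the matrix of minimizing vectors. Set
$$\widehat Q=\bar Q\,\mathrm{diag}(\bar Q^{-1}e_1),\qquad \widehat m=\Gamma(\widehat M\widehat Q).$$
If a denominator in (1) is not everywhere positive, set $\widehat m=0$.

**Policy update.** Let $\widehat\pi(x)$ maximize $\widehat m(\cdot,x)$. All optimizers are chosen measurably.

**Regret control.** Put $E(t)=\|\widehat M(t)-M(t)\|+\|\partial_a\widehat M(t)-\dot M(t)\|$, and define
$$\mathcal E^2=\sum_{u=1}^kE(a_u)^2+E(a^\star)^2+\int_0^1\|\widehat M-M\|^2 .$$

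**Theorem 4 (Local-plus-global regret bound).** *Under Assumptions 1–4 there are $\delta_0,C>0$, depending only on $(k,r,L,\kappa)$, such that $\|\widehat M-M\|_{C^2}\le\delta_0$ implies*
$$m_0(a^\star)-m_0(\widehat\pi)+\int_0^1(\widehat m-m_0)^2\le C\mathcal E^2 .$$

Slopes thus need to be accurate at only $k+1$ doses. The bound also limits the harm done when finiteness or stationarity holds only approximately.

**Corollary 1 (Misspecification).** *Let an arbitrary model have moment matrix $\widetilde M$ and surface $\widetilde m$ at $x$. Suppose that $\|\widetilde M-M\|_{C^2}\le\delta\le\delta_0$ and $\|\widetilde m-m_0\|_{C^1}\le\delta$ for some model satisfying Assumptions 1–4. Then the dose computed from $\widetilde M$ has regret at most $C\delta^2$ under $\widetilde m$.*

Both results are proved in Appendix B.

## 6 Minimax Rates

Fix $\alpha>2$, $\beta>0$ and $d\ge0$. Let $\mathcal P$ be the class of models satisfying Assumptions 1–4 in which:

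- each $P(\cdot,x)$ has $\alpha$-Hölder norm at most $L$;
- $G(\cdot)$ and each $P(a,\cdot)$ and $\dot P(a,\cdot)$ have $\beta$-Hölder norm at most $L$.

Let $\|\cdot\|_2$ be the Lebesgue norm in $(a,x)$, and set
$$\epsilon_n=n^{-1/\{2+3/(\alpha-1)+d/\beta\}}.$$

**Theorem 5 (Optimal regret and the cost of estimation).**

*(i) With the smoother of Appendix C.1, and with $\widehat m$ clipped to $[0,1]$ after $\widehat\pi$ is computed,*
$$\sup_{\mathcal P}\mathbb E\{\mathrm{Reg}(\widehat\pi)+\|\widehat m-m_0\|_2^2\}\le C\epsilon_n^2 .$$

*Suppose in addition that $k\ge2$, $r\ge k+2$, and the coordinates of $\psi$, and those of $\phi$, are linearly independent. Let $L$ be large enough and $\kappa$ small enough given $L$. Then the following hold for all large $n$.*

*(ii) Every policy learner has worst-case expected regret at least $\epsilon_n^2/C$ over $\mathcal P$. This remains true if $U$ is observed and the doses in the sample are assigned uniformly at random.*

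*(iii) Every surface estimator has worst-case risk $\mathbb E\|\widehat m-m_0\|_2^2\ge\epsilon_n^2/C$ over $\mathcal P$. If $U$ is observed, risk $Cn^{-2/(2+1/\alpha+d/\beta)}$ is attainable.*

For example, let $\alpha=3$ and $d=0$. Replacing $U$ by one proxy worsens the squared error of the surface from $n^{-6/7}$ to $n^{-4/7}$, while the regret stays at $n^{-4/7}$. Recovering the proxy mechanism requires estimating a slope, and locating an optimum requires that in any case.

## 7 Conclusion

Interior optima can replace a treatment proxy. For finitely many separated types they identify the response surface, and under the conditions of Section 6 they allow dose selection at the rate of a randomized trial.

The price is structural. Several outcome features must be stationary at the same dose, and the proxy must have no direct effect on the outcome. Our rates also assume a known number of types and known regularity constants. For continuously distributed types with different optima we obtain only the approximation bound of Corollary 1, and exact identification remains open. We report no experiments.

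## Appendix A. Proofs for Policy-Targeted Identification

### A.1 Proof of Theorem 1

(i) The left side of (4) equals $\Phi(Gq,s,t)$. By separation, any solution has $Gq$ proportional to some $e_u$, so $q$ is proportional to $q_u$. Conversely, $q_u$ is a solution by Assumption 3.

Since $\phi_1=1$, we have $Ge_1=\mathbf 1$, and so $\sum_uq_u=e_1$. This fixes the scales because the $q_u$ form a basis. Finally, $MQ=P$.

(ii) The curves $P_u$ are linearly independent. Indeed, $Pc\equiv0$ implies $\Phi(c,0,a)=0$, so $c$ has at most one nonzero coordinate, and no $P_u$ vanishes. Let $\mathcal S$ be their span in $L^2([0,1];\mathbb R^r)$.

Consider a competing model with latent variable $U'$, and put $R_{u'}(a)=p'(a\mid u')f'_{u'}(a)$. Let $\xi$ be continuous and orthogonal to $\mathcal S$. In the first model $\mathbb E\{\xi(A)^\top\psi(Y)\mid U\}=0$, so Assumption 2 gives
$$\mathbb E\{\xi(A)^\top\psi(Y)\mid W\}=0 .$$
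This is a property of the observed law. In the competing model it reads $\mathbb E\{\langle\xi,R_{U'}\rangle\mid W\}=0$. Completeness then gives $\langle\xi,R_{U'}\rangle=0$ almost surely.

Continuous functions are dense in $\mathcal S^\perp$, because the $P_u$ are continuous. Using a countable dense family of them, we conclude that almost surely $R_{U'}=Pc(U')$ for some vector $c(U')$. By continuity this holds at every dose.

Assumption 3 for the competing model gives $\Phi(c(U'),s,a)=0$ for some $(s,a)$. By separation, $R_{U'}$ is a multiple of a single curve $P_u$, with $u=u(U')$. Its first coordinate integrates to one, so $R_{U'}=P_u/\Pr(U=u)$ and $f'_{U'}=f_u$.

Both $\mathbb E R_{U'}$ and $\sum_uP_u$ equal $p(a)\mathbb E\{\psi(Y)\mid A=a\}$. Linear independence now gives $\Pr\{u(U')=u\}=\Pr(U=u)$ for every $u$. Hence the two surfaces agree. ∎

### A.2 Generic separation

The perturbation (5) leaves $P_u(a_u)$ and $\dot P_u(a_u)$ unchanged, so it preserves $a_u$ and $s_u$. Let $\mathcal Z=\{(\pm e_u,s_u,a_u):u\le k\}$. We regard $\Phi$ as a $C^1$ map on the $(k+1)$-dimensional manifold $S^{k-1}\times\mathbb R\times[0,1]$.

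**Lemma 1.** *Let $r\ge k+2$ and take a model in $\mathcal M$. For almost every $\nu$, the map $\Phi^\nu$ associated with (5) has zero set $\mathcal Z$, and its differential is injective on $\mathcal Z$.*

*For such $\nu$ and any $L\ge\max_u|s_u|$, there is $\kappa>0$ with the following property. Assumption 4(b) holds for all curves that are sufficiently $C^2$-close to $P^\nu$ and whose map $\Phi$ vanishes on $\mathcal Z$.*

*Proof.* Let $\mathcal D$ be the set of $z=(c,s,a)$ for which some $u$ has $c_u\neq0$ and $a\ne a_u$. The $a_u$ are distinct, so outside $\mathcal D$ we have $c=\pm e_u$ and $a=a_u$. There a zero forces $s=s_u$.

For $z\in\mathcal D$ and such a $u$, put $h=a-a_u\neq0$. The contribution of $(\nu_{u0},\nu_{u1})$ to $\Phi^\nu(z)$ is
$$c_u\{h(2-sh)\nu_{u0}+h^2(3-sh)\nu_{u1}\}.$$
The two scalar coefficients cannot both vanish.

Cover $\mathcal D$ by countably many compact patches, on each of which one fixed block $\nu_{uj}\in\mathbb R^r$ has a nonvanishing coefficient. On a patch, the equation $\Phi^\nu(z)=0$ expresses this block as a locally Lipschitz function of $z$ and the other blocks. So the $\nu$ that admit a zero in the patch lie in a locally Lipschitz image of a set of dimension
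$$(k+1)+(2kr-r)<2kr .$$
They form a null set, which proves the claim about zeros.

The differential at $(e_u,s_u,a_u)$ has the $k+1$ columns
$$(\dot P^\nu_w-s_uP^\nu_w)(a_u)\ \ (w\ne u),\qquad -P_u(a_u),\qquad(\ddot P_u^\nu-s_u\dot P^\nu_u)(a_u).$$
By the computation above, the column indexed by $w$ is a surjective affine function of $(\nu_{w0},\nu_{w1})$. The last column is a constant plus $2\nu_{u0}$. The middle column is fixed and nonzero. Since $k+1\le r$, the rank is full outside a proper algebraic set of $\nu$.

Injectivity at the zeros and compactness give $\kappa_0>0$ such that $|\Phi^\nu(z)|\ge2\kappa_0\,\mathrm{dist}(z,\mathcal Z)$ whenever $|s|\le L$. For nearby curves $\widetilde P$ as in the statement, $\widetilde\Phi-\Phi^\nu$ vanishes on $\mathcal Z$ and has Lipschitz constant at most $C\|\widetilde P-P^\nu\|_{C^2}$. Hence $|\widetilde\Phi(z)|\ge\kappa_0\,\mathrm{dist}(z,\mathcal Z)$, which implies Assumption 4(b) with $\kappa=\kappa_0/\sqrt2$. ∎

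Small $\nu$ preserve positivity, and multiplying all curves by one scalar does not affect separation. This proves Theorem 2(i).

### A.3 Proof of Theorem 2(ii) and (iii)

Part (iii) follows from (2) and (3), since remixing leaves the types $u\ge2$ stationary at their original doses.

For (ii) we use a *reference model*. Let $y_1<\dots<y_r$ be the outcome levels. Choose distinct $a_u\in(0,1)$ with average $1/2$ and $a_1\ne1/2$. Take equally likely types and any positive invertible proxy mechanism. Let $p(a\mid2)=a+1/2$, and $p(a\mid u)=1$ for $u\ne2$. Set
$$\Pr\{Y(a)=y_j\mid U=u\}=\frac1r+\frac{\mathbf 1\{u=2\}-(a-a_u)^2}{4r}\,\big(\mathbf 1\{j=r\}-\mathbf 1\{j=1\}\big).$$
This model belongs to $\mathcal M$. It has $\ddot m_0<0$, $a^\star=1/2$ and $\dot D(1/2)>0$. The expansion (3) holds in $C^2$. We can therefore fix a small $\theta>0$ for which the remixed surface has a unique maximizer different from $1/2$.

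Pick an interior dose $t\notin\{a_1,\dots,a_k\}$. We may prescribe all $\dot P_u(t)$ and $\ddot P_u(t)$ by modifications that are supported near $t$, fix $P_u(t)$, and are arbitrarily small in the uniform norm. Since $r\le k+1$, we can arrange that $\dot P_1(t)=-\theta\dot P_2(t)$ and that the vectors
$$\dot P_2(t),\ \dots,\ \dot P_k(t),\qquad(P_1+\theta P_2)(t),\qquad(\ddot P_1+\theta\ddot P_2)(t)$$
span $\mathbb R^r$. Then renormalize the curves.

With $c_1=1$, the map $(c_2,\dots,c_k,s,a)\mapsto\Phi(c,s,a)$ now vanishes at $(\theta,0,\dots,0;0;t)$. The displayed vectors are, up to sign, the columns of its differential there, so the differential is surjective. By the inverse function theorem on an $r$-dimensional slice, every model in a small $C^2$-neighborhood has a nearby zero $(c,s,a)$.

For this $c$, the blend $P_1^c$ is stationary at $a$. So (2) gives an observationally equivalent model that satisfies Assumptions 1–3. The two surfaces are uniformly close to the reference surface and its remixed version, respectively. If the modification and the neighborhood are small enough, their sets of maximizers are disjoint. ∎

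### A.4 Proof of Theorem 3

In any model of $\mathcal C$, define
$$N^\xi(a,v)=\mathbb E\{f^\xi_U(a)\,p(a\mid U,V)\mid V=v\}.$$
This is the version of $p(a\mid v)\,\mathbb E\{\xi(Y)\mid A=a,V=v\}$ that is $C^1$ in $a$, so it is determined by the observed law. Call $a\in(0,1)$ *inert* if every $\xi$ with $N^\xi(a,V)=0$ almost surely also has $\dot N^\xi(a,V)=0$ almost surely.

By completeness, $N^\xi(a,V)=0$ if and only if $f_U^\xi(a)=0$. In that case the term involving $\dot p$ drops out, and
$$\dot N^\xi(a,V)=\mathbb E\{\dot f^\xi_U(a)\,p(a\mid U,V)\mid V\}.$$
By completeness again, this vanishes if and only if $\dot f_U^\xi(a)=0$.

At a shared optimum, dominance gives $\dot f^\xi_u=0$ for monotone $\xi$, and hence for all $\xi$ of bounded variation. So the optimum of every model in $\mathcal C$ is inert. The hypothesis of the theorem says that no dose other than $a^\star$ is inert. This proves identification.

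For the last claim, take two types with $3Y(a)$ binomial with parameters $3$ and $\vartheta_u(a)$, where
$$\vartheta_1(a)=0.9-(a-\tfrac12)^2,\qquad\vartheta_2(a)=0.5-(a-\tfrac12)^2 .$$
Denote the outcome laws by $F_u(a)$. The hypothesis of the theorem holds by the linear independence noted in the Example. Let $V$ be binary. Let the joint density $\Pi_u(a,v)$ of $(U,A,V)$ be smooth, positive and invertible as a $2\times2$ matrix at each $a$.

Choose a small smooth function $\theta(a)\ge0$, not identically zero, with $\theta(1/2)=0$. Set
$$F_1'=(1-\theta)F_1+\theta F_2,\quad F_2'=F_2,\quad\Pi_1'=\frac{\Pi_1}{1-\theta},\quad\Pi_2'=\Pi_2-\theta\Pi_1' .$$
The observed law, positivity and completeness are preserved. In the stochastic order, $F_1'(a)\preceq F_1(a)\preceq F_1(1/2)=F_1'(1/2)$, so the new model lies in $\mathcal C$. The probability of type 1 has increased, while both outcome laws at $1/2$ are unchanged. Therefore $m_0(1/2)$ has increased. ∎

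## Appendix B. Proofs for the Algorithm

**Proof of Theorem 4.** The normalized vectors $q_u/|q_u|$, together with $(s_u,a_u)$, are feasible in (6). Indeed, $\sigma_{\min}(Q)\ge1/L$ and $|q_u|\le1/\kappa$. Their objective value is at most $C\mathcal E$. Each selected triple $(\widehat q_j,\widehat s_j,\widehat t_j)$ therefore satisfies
$$|\Phi(G\widehat q_j,\widehat s_j,\widehat t_j)|\le C\{\mathcal E+E(\widehat t_j)\}.$$

Since $|G\widehat q_j|\ge\kappa$, we can apply Assumption 4(b) to $c=G\widehat q_j/|G\widehat q_j|$. It gives a type $u=u(j)$ with
$$|c-c_ue_u|+|\widehat t_j-a_u|\le C\{\mathcal E+E(\widehat t_j)\}.$$
The $C^2$ hypothesis gives $E(\widehat t_j)\le E(a_u)+C\delta_0|\widehat t_j-a_u|$. For small $\delta_0$ the last term can be absorbed on the left. Hence $|c-c_ue_u|\le C\mathcal E$, and $\widehat q_j$ is within $C\mathcal E$ of $\pm q_u/|q_u|$.

Since $\mathcal E\le C\delta_0$, the singular-value constraint in (6) forces $j\mapsto u(j)$ to be a permutation. Relabel so that it is the identity.

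The map $\bar Q\mapsto\bar Q\,\mathrm{diag}(\bar Q^{-1}e_1)$ is Lipschitz on the feasible set and is unaffected by the signs of the columns. It sends the normalized true matrix to $Q$, because $Ge_1=\mathbf 1$. Thus $\|\widehat Q-Q\|\le C\mathcal E$.

Write $\widehat P=\widehat M\widehat Q$, so that
$$\widehat P-P=(\widehat M-M)\widehat Q+M(\widehat Q-Q).$$
This difference has $C^2$ norm at most $C\|\widehat M-M\|_{C^2}$. Its $L^2$ norm, and its value and slope at $a^\star$, are at most $C\mathcal E$.

For small $\delta_0$, all denominators in $\Gamma(\widehat P)$ exceed $\kappa/2$. The quotient rule then shows that $\Delta=\widehat m-m_0$ satisfies
$$\|\Delta\|_{C^2}\le C\|\widehat M-M\|_{C^2}\le\kappa,\qquad|\dot\Delta(a^\star)|+\|\Delta\|_{L^2}\le C\mathcal E .\tag{7}$$

Let $R=m_0(a^\star)-m_0(\widehat\pi)$ and $h=|\widehat\pi-a^\star|$. Assumption 4(c) gives $\kappa h^2\le R$. Since $\widehat\pi$ maximizes $\widehat m$,
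$$R\le\Delta(\widehat\pi)-\Delta(a^\star)\le C\mathcal Eh+\tfrac\kappa2h^2\le C\mathcal E\sqrt{R/\kappa}+\tfrac12R .$$
Hence $R\le C\mathcal E^2$. ∎

**Proof of Corollary 1.** By (7) and the hypothesis, both $\widehat m$ and $\widetilde m$ are within $C\delta$ of $m_0$ in $C^1$. Any maximizer $t$ of either function satisfies
$$\kappa(t-a^\star)^2\le m_0(a^\star)-m_0(t)\le C\delta|t-a^\star| .$$
So $\widehat\pi$ is within $C\delta$ of any maximizer $\widetilde a$ of $\widetilde m$. Therefore
$$\widetilde m(\widetilde a)-\widetilde m(\widehat\pi)\le(\widetilde m-\widehat m)(\widetilde a)-(\widetilde m-\widehat m)(\widehat\pi)\le C\delta^2.\qquad∎$$

## Appendix C. Proof of Theorem 5

Write $\epsilon=\epsilon_n$. Choose reciprocals of integers $\tau\asymp\epsilon^{1/(\alpha-1)}$ and $\rho\asymp\epsilon^{1/\beta}$. Then
$$n\tau^3\rho^d\epsilon^2\asymp1,\qquad\epsilon/\tau\asymp\tau^{\alpha-2}\to0 .$$

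### C.1 Upper bounds

Partition the dose range into intervals $I_j$ of length $\tau$. Let $\Lambda_j(a,a')$ be the $L^2(I_j)$ projection kernel onto polynomials of degree at most $\lfloor\alpha\rfloor$. Extend it polynomially in $a$, and set it to zero for $a'\notin I_j$.

Take a smooth partition of unity $\chi_j$, with $\chi_j$ supported within $\tau$ of $I_j$ and with $l$th derivatives of order $\tau^{-l}$. The kernel $H(a,a')=\sum_j\chi_j(a)\Lambda_j(a,a')$ reproduces these polynomials and satisfies
$$|\partial_a^lH(a,a')|\le C\tau^{-1-l}\mathbf 1\{|a-a'|\le2\tau\},\qquad l\le2 .$$
Let $J(x,x')$ be the projection kernel onto piecewise polynomials of degree at most $\lfloor\beta\rfloor$ on cubes of side $\rho$. Define
$$\widehat M(a,x)=\frac1n\sum_{i=1}^nH(a,A_i)\,J(x,X_i)\,\psi(Y_i)\phi(W_i)^\top .$$

*Bias.* We have $\mathbb E\widehat M-M=J(HM-M)+(JM-M)$. By Taylor's theorem, the $l$th dose derivative of the first term is $O(\tau^{\alpha-l})$ for $l\le2$. At each $x$, the second term has $C^1$ norm $O(\rho^\beta)$ and bounded $C^\alpha$ norm in the dose. By interpolation its $C^2$ norm tends to zero, uniformly over $x$ and $\mathcal P$.

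*Variance.* The density of $(A,X)$ is bounded, so $\partial_a^l\widehat M$ has pointwise variance $O\{(n\tau^{2l+1}\rho^d)^{-1}\}$. The doses $a_u(x)$ and $a^\star(x)$ are deterministic. Hence, for every $x$,
$$\mathbb E\,\mathcal E^2\le C\{\tau^{2(\alpha-1)}+\rho^{2\beta}+(n\tau^3\rho^d)^{-1}\}\le C\epsilon^2 .$$

*Uniform control.* For fixed $x$, the $C^2$ norm of $\widehat M-\mathbb E\widehat M$ is bounded by a constant times the largest of $O(1/\tau)$ centered averages, one for each rescaled polynomial coefficient. Their summands are $O(\tau^{-3}\rho^{-d})$ and have variance $O(\tau^{-5}\rho^{-d})$. For large $n$, Bernstein's inequality gives
$$\Pr\{\|\widehat M-M\|_{C^2}>\delta_0\}\le C\tau^{-1}\exp(-n\tau^5\rho^d/C)=o(\epsilon^2),$$
because $n\tau^5\rho^d\asymp\tau^{-2(\alpha-2)}$.

On this exceptional event both losses are at most one. Off it, Theorem 4 applies. Integrating over $x$ proves (i).

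If $U$ is observed, replace $\phi(W)$ by the vector of type indicators, so that the smoother estimates $P$ directly. Its mean squared error is $O\{\tau^{2\alpha}+\rho^{2\beta}+(n\tau\rho^d)^{-1}\}$ for any bandwidths. After the entries are clipped to their known ranges, $\Gamma$ is Lipschitz in $L^2$. Optimizing the bandwidths gives the attainable rate in (iii).

### C.2 Lower bounds

**Base model.** Restrict $Y$ to $r$ points at which $\psi$ is a basis, and $W$ to $k$ points at which $\phi$ is a basis. Apply a small perturbation (5) to the reference model of Appendix A.3, chosen so that Lemma 1 holds. Let $X$ be uniform and independent of everything else.

This base model is smooth and has positive densities. It also has $\ddot m_0<0$, an interior optimum $a^\star\ne a_1$, and $D\not\equiv0$. Fix $L$ and then $\kappa$ so that it satisfies all the constraints of $\mathcal P$ with slack.

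Let $\eta$ be smooth, odd and supported in $[-1,1]$, with $\eta'(0)=1$. Partition $[0,1]^d$ into $\rho^{-d}$ cubes. Let $\zeta_j$ be translates and rescalings of a fixed smooth bump, supported in the $j$th cube and equal to one on its central half. For $\sigma\in\{0,1\}^{\rho^{-d}}$ and a small constant $c_0$, put
$$\theta(x)=c_0\epsilon\sum_j\sigma_j\zeta_j(x).$$
When $d=0$ there is a single cube.

The function $\theta$ has $\beta$-Hölder norm $O(c_0)$. A perturbation of the form $\theta(x)\,\tau\,\eta\{(a-t)/\tau\}$ has the following sizes:

- Its $\alpha$-Hölder norm in $a$ is $O(c_0)$.
- It and its dose derivative have $\beta$-Hölder norm $O(c_0)$ in $x$.
- Its $C^2$ norm in $a$ is $O(\epsilon/\tau)=o(1)$.

Both constructions below keep every pair $(s_u,a_u)$ fixed. By Lemma 1 and these bounds, they remain in $\mathcal P$ for small $c_0$ and large $n$.

We use Assouad's lemma [19] in the following form. Suppose neighboring vertices of $\{0,1\}^N$ have $n$-sample Kullback–Leibler divergence at most $1/2$. Suppose also that the loss is a sum over $N$ cubes, and that for any decision the two possible losses on a cube sum to at least $\ell$. Then the minimax risk is at least a universal constant times $N\ell$.

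**Regret.** In type 1, transfer probability $\theta(x)\,\tau\,\eta\{(a-a^\star)/\tau\}$ from the lowest outcome level to the highest. For large $n$ this perturbation vanishes near $a_1$.

Neighboring models have divergence at most
$$Cn\tau\rho^d(c_0\epsilon\tau)^2\le Cc_0^2 .$$
The same bound holds when $U$ is observed, and when doses are assigned uniformly at random.

On the central half of an active cube, the slope of the surface at $a^\star$ is of exact order $c_0\epsilon$. The second derivative is bounded, so the optimum moves by at least $c_0\epsilon/C$. By Assumption 4(c), the two regrets of any dose sum to at least $c_0^2\epsilon^2/C$ there. Assouad's lemma with $\ell\asymp\rho^d\epsilon^2$ proves (ii).

**Surface.** At each $x$, apply the remixing (2) with $c=(1,\theta(x),0,\dots,0)$. This leaves the observed law unchanged, but it destroys the stationarity of type 1. To restore it, let $w=(\dot P_2-s_1P_2)(a_1)$ and replace the first curve by
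$$\widetilde P_1(a,x)=P_1(a)+\theta(x)P_2(a)-\theta(x)\,\tau\,\eta\{(a-a_1)/\tau\}\,w .$$
Then $\partial_a\widetilde P_1=s_1\widetilde P_1$ at $a_1$. The total mass is unchanged because $\eta$ is odd. The new proxy mechanism is a smooth function of $\theta(x)$, so it also satisfies the constraints of $\mathcal P$.

Only the last term of $\widetilde P_1$ affects the observed law. It has size $O(c_0\epsilon\tau)$ on a dose interval of length $2\tau$. Neighboring models therefore again have divergence at most $Cc_0^2$.

By (3), however, the surface changes at all doses, by
$$\theta(x)D(a)+O\{\theta(x)^2+\theta(x)\tau\}.$$
Since $D\not\equiv0$, neighboring surfaces are at squared $L^2$ distance of order $\rho^d\epsilon^2$ on the cube where they differ. Assouad's lemma proves the lower bound in (iii). ∎
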